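# A Note on Integrality Gaps for the 2-Catalog Segmentation Problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study 2-Catalog Segmentation when each catalog holds half of the items. We strengthen the semidefinite relaxation of Xu, Ye and Zhang by any fixed number of lift-and-project rounds on its Boolean variables and any fixed number of Sherali–Adams levels. We show that its integrality ratio is still at most the Goemans–Williamson constant $.8785\ldots$, and that the same holds for the analogous relaxation of the joint version. For the disjoint version and sufficiently many rounds, this bound is tight to within $.001$. The examples come from a matrix group acting on a noisy hypercube.

**Keywords:** 2-Catalog Segmentation, Semidefinite Programming, Lift-and-Project, Integrality Gap.

## 1 Introduction

The input of the 2-Catalog Segmentation problem [15] is a bipartite graph $G=(A,B,E)$ of items and customers. One must choose catalogs $A_1,A_2\subset A$ of size $k$ and a partition $B=B_1\cup B_2$ maximizing
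$$w(A_1,B_1)+w(A_2,B_2),$$
where $w$ counts the edges between two sets. Following Xu, Ye and Zhang [25], we call the case $|A|=2k$ (2-CSP$_{2k}$) and write $w^{OPT}$ for its optimum. Requiring $A_1\cap A_2=\emptyset$ gives Disjoint (2-CSP$_{2k}$), with optimum $w^*$.

Dodis, Guruswami and Khanna [6] used semidefinite programming (SDP) to obtain the ratios $.65$ for the disjoint version and $.56$ for the joint one. These were raised to $.73$ and $.63$ in [25], and the first to $.7469$ in [26].

The relaxation of [25] cannot certify more than $5/6$. For three customers with two private items each, vectors at $120^\circ$ have value $6$, while the optimum is $5$. Similar obstacles are known for Max Bisection [10]. Raghavendra and Tan [23] removed them by conditioning on a constant number of variables, and Austrin, Benabbas and Georgiou [1] reached $.8776$ in this way. Their result carries over to Disjoint (2-CSP$_{2k}$), as we check in Section 5. The question is therefore how far *strengthened* relaxations can go.

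For Max Cut, the constant of Goemans and Williamson [9],
$$\alpha_{GW}=\min_{0<\rho<1}\frac{1-\frac1\pi\arccos\rho}{(1+\rho)/2}=.87856\ldots,$$
is the integrality ratio of the basic SDP [8]. It remains so with triangle inequalities [14] and Sherali–Adams constraints [13, 21], and matching NP-hardness has been announced [20]. These results do not transfer directly, because every edge of our problem asks for agreement. One can simulate disagreement by giving each vertex an opposite copy, but nothing forces a solution to separate the two copies.

What is needed is a lower bound for all balanced cuts. The bounds of this kind in [5, 21], and the Small-Set Expansion hardness of [22], lose a constant factor in the noise rate, and so do not give $\alpha_{GW}$. The Lasserre gaps of [11] do not give it either. For Max Bisection, Brakensiek, Huang, Potechin and Zwick [3] go slightly below $\alpha_{GW}$. Their result concerns nearly uncorrelated solutions of the basic SDP rather than a hierarchy.

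In this note we give a construction with no such loss. Let $w_r$ be the value of the relaxation of [25] with $r$ rounds of lift-and-project and $r$ Sherali–Adams levels, as defined in Section 2. For every fixed $r$ and $\epsilon>0$, we construct graphs with
$$w^*\le w^{OPT}\le(\alpha_{GW}+\epsilon)\,w_r. \tag{1}$$
Conversely, $w^*\ge(.8776-\epsilon)w_r$ on all graphs once $r$ is large. Inequality (1) needs no complexity assumption. It is not an NP-hardness result, and it does not cover the Lasserre hierarchy.

The idea is as follows. In a product space, keep each of $\ell$ coordinates with probability $\rho$ and resample the rest. A function of one coordinate then has correlation exactly $\rho$. We want to destroy these solutions by cyclic symmetry and slight noise, while any few vertices can still agree on which coordinate to read. To do so, we replace the $\ell$ resampling operations by $\ell$ subgroups whose averaging operators almost commute. Any $\ell-1$ of them generate a group of bounded size, while all $\ell$ together act as a huge special linear group.

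The subgroups are a variant of those of Kaufman and Oppenheim [12], and the angle argument for them is as in Ershov and Jaikin-Zapirain [7]. We bound the optimum by extending the De–Mossel–Neeman proof of Majority is Stablest [4] to almost commuting projections. Tensor powers summed over orbits come from [5, 14]. Averaging over scales and repairing almost consistent distributions come from [13, 21]. Confining the effect of conditioning to a local block is in the spirit of [24].

## 2 Strengthened SDP relaxation for Disjoint (2-CSP$_{2k}$)

Let $U$ be a finite set of $\pm1$ variables, and let the index $0$ stand for the constant $1$. Let $\mathcal C_0(U)$ be the cone of positive semidefinite matrices indexed by $\{0\}\cup U$ with constant diagonal. Let $\mathcal C_{r+1}(U)$ consist of those $X\in\mathcal C_r(U)$ that, for every $s\in U$, split as
$$X=X^++X^-,\qquad X^\pm\in\mathcal C_r(U),\qquad X^\pm_{0s}=\pm X^\pm_{00}.$$
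This is lift-and-project [2, 16] applied to the variables in $U$. Each $\mathcal C_r(U)$ is a convex cone. It contains the moment matrix of every distribution on $\{\pm1\}^U$, in particular $I$.

We say that $X$ *has level $r$* if $X\in\mathcal C_r(U)$, $X_{00}=1$, and $X$ satisfies the Sherali–Adams condition: there are distributions on $\{\pm1\}^S$, for all $S\subset U$ with $|S|\le r$, that are consistent under marginals and whose first and second moments are given by $X$. Our relaxation is
$$
\begin{array}{rll}
w_r:=&\text{Maximize}&\frac12\sum_{(i,j)\in E}(1+X_{ij})\\[2pt]
&\text{subject to}&\sum_{i,j\in A}X_{ij}=0,\\
&&X\text{ has level }r\text{ on }A\cup B.
\end{array}\tag{2}
$$
This is an SDP of size $(|A|+|B|)^{O(r+1)}$, and $w_r\ge w^*$. The case $r=0$ is the relaxation of [25], and $r=3$ implies all triangle inequalities. Both parts of a split inherit the balance constraint, since they are positive semidefinite.

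Suppose each variable of a new set is declared to be a variable of $U$, the negation of one, or a constant. The induced linear map on matrices preserves $\mathcal C_r$, by induction on $r$, and it preserves level $r$. We call this *substitution*. For $Y$ indexed by $\{0\}\cup(U\setminus\{s\})$, we write $Y^{s=\pm}$ for its extension by the substitution $x_s=\pm1$. Note that $I^{s=+}+I^{s=-}=2I$.

**Lemma 1** *If $Y\in\mathcal C_0(U)$ has diagonal entries $y$, then $Y+(4^r-1)yI\in\mathcal C_r(U)$.*

*Proof.* We use induction on $r$, the case $r=0$ being trivial. We may assume that $Y$ is the Gram matrix of unit vectors $v_0$ and $v_u$, $u\in U$. Fix $s$. Form the Gram matrix of $v_0\pm v_s$ and the $v_u$ with $u\ne s$, and replace every diagonal entry by $3\pm Y_{0s}$. This only increases the diagonal. So the resulting matrix $Y_\pm$ is in $\mathcal C_0$ and has diagonal at most $4$. Comparing entries gives
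$$Y+2I=\tfrac12Y_+^{s=+}+\tfrac12Y_-^{s=-}.$$
By induction $Y_\pm+(4^r-4)I\in\mathcal C_{r-1}$. Hence $Y+(4^r-2)I\in\mathcal C_r$. ■

A *history* $\pi$ is a sequence of at most $r$ distinct variables, each with a sign. Let $\pi_{s,\pm}$ denote $\pi$ followed by $s$ with the sign $\pm$. The next lemma shows that approximate conditioning is enough.

**Lemma 2** *Let $v_0$ and $v_u$, $u\in U$, be unit vectors in a Euclidean space. Suppose that each history $\pi$ has a symmetric operator $O_\pi$ on this space, with $O_\emptyset=I$ and*

*(a) $O_\pi=O_{\pi_{s,+}}+O_{\pi_{s,-}}$;*

*(b) $O_\pi\succeq-\delta I$;*

*(c) $\|O_{\pi_{s,\pm}}(v_s\mp v_0)\|\le\delta$;*

*(d) $|\langle v_u,O_\pi v_u\rangle-\langle v_0,O_\pi v_0\rangle|\le\delta$ for all $u\in U$.*

*Then some $X\in\mathcal C_r(U)$ with unit diagonal is entrywise within $O_r(\delta)$ of the Gram matrix of the vectors.*

*Proof.* Let $\Sigma$ be the Gram matrix plus $I$, and let $\delta_j=116^{r-j}\delta$. For $\pi$ of length $j$, take the matrix
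$$\big(\langle v_u,O_\pi v_{u'}\rangle\big)_{u,u'}+\delta_j\Sigma,$$
indexed by $0$ and the variables not in $\pi$. Raise each diagonal entry to $\langle v_0,O_\pi v_0\rangle+2\delta_j+\delta$, and call the result $Y_\pi$. By (d), each increase lies in $[0,2\delta]$. By (b), $Y_\pi\in\mathcal C_0$.

We claim that the remainder
$$Y'=Y_\pi-Y_{\pi_{s,+}}^{s=+}-Y_{\pi_{s,-}}^{s=-}$$
is positive semidefinite. Let $c^T\Sigma c=1$ and $y=\sum c_uv_u$, so that $\|c\|,\|y\|\le1$. Obtain $c^\pm$ by deleting $c_s$ and adding $\pm c_s$ to $c_0$. The corresponding vector is $y^\pm=y-c_s(v_s\mp v_0)$. We have $\|y^\pm\|\le3$ and $(c^\pm)^T\Sigma c^\pm\le18$. By (c),
$$|\langle y^\pm,O_{\pi_{s,\pm}}y^\pm\rangle-\langle y,O_{\pi_{s,\pm}}y\rangle|\le4\delta.$$
Therefore (a) gives $c^TY'c\ge\delta_j-8\delta-36(\delta_{j+1}+2\delta)\ge0$, proving the claim.

The diagonal of $Y'$ is constant, and by (a) it is at most $2\delta_0$. Lemma 1 gives $Y'+2\cdot4^r\delta_0I\in\mathcal C_r$, so this matrix also splits along $s$. Put $\mu_r=0$ and $\mu_j=2\mu_{j+1}+2\cdot4^r\delta_0$. Downward induction on $j$ now gives $Y_\pi+\mu_jI\in\mathcal C_{r-j}$. Normalizing $Y_\emptyset+\mu_0I$ yields $X$. ■

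## 3 The instance and its optimum

The parameters are $\rho,\eta\in(0,1)$, integers $d\ge2$ and $\ell>d^2$, a prime $p\ge17$, and $q=p^e$ for a prime $e>\ell$.

We work with $\ell\times\ell$ matrices over $\mathbb F_p[\tau]$, with matrix units $e_{ij}$ and indices modulo $\ell$. Let
$$H_i=\{I+a\tau e_{i,i+1}:a\in\mathbb F_p\},\qquad i=1,\ldots,\ell.$$
Let $\sigma$ be the cyclic permutation matrix with $\sigma H_i\sigma^{-1}=H_{i+1}$. Put
$$\Gamma_0=\langle H_1,\ldots,H_\ell\rangle,\qquad\Gamma=\langle\Gamma_0,\sigma\rangle.$$

Fix $\theta\in\mathbb F_q\setminus\mathbb F_p$. Setting $\tau=\theta$ makes $\Gamma$ act on $\mathbb F_q^\ell$. Let $N=q^\ell$, and let $Q=\{\pm N^{-1/2}\}^N$ be the cube of unit vectors with coordinates indexed by $\mathbb F_q^\ell$. Then $\Gamma$ acts on $Q$ by permuting coordinates. Functions on $Q$ are measured with the uniform distribution. Let $P_if(x)=\mathbb E_{h\in H_i}f(hx)$, which is an orthogonal projection.

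**Lemma 3** *We have $\|P_iP_j-P_jP_i\|\le p^{-1/2}$. For any $S\subset\{1,\ldots,\ell\}$, the product $\prod_{i\in S}P_i$, in any order, is within $4\ell p^{-1/2}$ of the projection $\Pi$ onto the functions fixed by all $H_i$, $i\in S$.*

*Proof.* If $j\ne i\pm1$, then $H_i$ and $H_j$ commute. Adjacent subgroups generate a Heisenberg group of order $p^3$. Its irreducible representations are the one-dimensional ones and those on $\mathbb C^{\mathbb F_p}$ in which one subgroup translates and the other multiplies by characters. In the latter, $P_i$ and $P_j$ project onto two lines whose angle has cosine $p^{-1/2}$. This proves the first assertion.

It also shows that the nonzero eigenvalues of $(I-P_i)+(I-P_j)$ are at least $1-p^{-1/2}$. Expanding the square of this operator gives
$$(I-P_i)(I-P_j)+(I-P_j)(I-P_i)\succeq-p^{-1/2}(2I-P_i-P_j).$$
For nonadjacent indices the left side is positive semidefinite. Thus $\mathcal L=\sum_{i\in S}(I-P_i)$ satisfies $\mathcal L^2\succeq(1-2p^{-1/2})\mathcal L$, and its nonzero eigenvalues exceed $1/2$.

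Let $V$ be the product. Moving $P_i$ to its front shows that $\|(I-P_i)V\|\le2p^{-1/2}$ for $i\in S$. Hence
$$\|V-\Pi\|=\|(I-\Pi)V\|\le2\|\mathcal LV\|\le4\ell p^{-1/2}.\qquad■$$

Functions such as the sum of the coordinates are fixed by $\Gamma_0$ and would give good cuts. We next show that a negligible perturbation erases all such functions of low degree.

**Lemma 4** *There is a Markov kernel $K$ on $Q$ that preserves the uniform distribution and has two properties. On a uniform input, it changes an expected $o(1)$ fraction of the coordinates as $q\to\infty$. Moreover, $\langle\psi,KF\rangle=0$ for every function $F$ and every $\Gamma_0$-invariant polynomial $\psi$ of degree at most $d$ and mean zero.*

*Proof.* First, $\Gamma_0$ contains $I+a\tau^\nu e_{ij}$ whenever $i\ne j$, $\nu\ge1$ and $\nu\equiv j-i\pmod\ell$. This follows by induction on $\nu$ from the identity $[I+ae_{ih},I+be_{hj}]=I+abe_{ij}$ for distinct $i,h,j$. Take $h=i+1$, unless $j=i+1$, in which case take $h=i+2$.

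Since $e>\ell$ is prime, $\mathbb F_p[\theta^\ell]=\mathbb F_q$. So the image of $\Gamma_0$ contains all elementary matrices and equals $SL_\ell(\mathbb F_q)$.

As $d<\ell$, the orbit of a $d$-tuple of vectors is determined by its space of linear relations. There are thus at most $q^{d^2}$ orbits of nonempty sets of at most $d$ coordinates. For each orbit, sum the corresponding monomials in the signs of the coordinates. These sums, together with $1$, span the invariant polynomials of degree at most $d$. Their joint values divide $Q$ into at most $(2N^d+1)^{q^{d^2}}=\exp(o(N))$ cells.

We use Marton's transportation inequality [17]. It says that the uniform distribution on a set of measure $\mu$ can be coupled to the uniform distribution on $Q$ so that the expected fraction of differing coordinates is at most $\sqrt{\ln(1/\mu)/(2N)}$. Let $K$ apply this coupling on each cell. Jensen's inequality gives the first property. The second holds because $\psi$ is constant on cells, while $KF$ has average $\mathbb EF$ on each cell. ■

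We now define a weighted instance in which both sides are copies of $Q$. Put $m=\lfloor\sqrt\ell\rfloor$. A random edge $(u,v)$ is generated as follows.

1. **Correlated Pair:** Choose $x\in Q$ uniformly. Independently for each $i$, let $h_i=I$ with probability $\rho$, and otherwise choose $h_i$ uniformly from $H_i$. Put $x'=h_1\cdots h_\ell x$. Apply Steps 2 and 3 independently to $x$ and $x'$, obtaining $u$ and $v$.

2. **Symmetrizing:** Repeat $m$ times: choose $i$ uniformly and apply a uniform element of $H_i$. Then apply a uniform power of $\sigma$.

3. **Perturbing:** Flip each coordinate independently with probability $\eta/2$. Then apply $K$. ■

Both $u$ and $v$ are uniform on $Q$.

Let $J(a,b)$ be the probability that two standard Gaussians of correlation $\rho$ fall below their $a$-quantile and $b$-quantile, respectively. This function is symmetric, smooth on $(0,1)^2$, and nondecreasing and 1-Lipschitz in each argument. It satisfies $J(a,b)\ge ab$, $J_{12}\ge0$, and $2J(\frac12,\frac12)=1-\frac1\pi\arccos\rho$. Here subscripts denote partial derivatives. Mossel and Neeman [18] showed (see also [4, Claim 3.6]) that
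$$\begin{pmatrix}J_{11}&\rho J_{12}\\ \rho J_{12}&J_{22}\end{pmatrix}\preceq0. \tag{3}$$

**Lemma 5** *Fix $\rho,\eta$ and $\epsilon>0$. If $d$, then $\ell$, and then $p$ are chosen large enough, then for every $q$ as above and all $F,F':Q\to[0,1]$,*
$$\mathbb E[F(u)F'(v)]\le J(\mathbb EF,\mathbb EF')+\epsilon.$$

*Proof.* Put $\kappa=\epsilon/8$. Replacing $F$ by $\kappa+(1-2\kappa)F$, and likewise $F'$, costs at most $4\kappa$. So we assume that the values lie in $[\kappa,1-\kappa]$ and prove the bound with $\epsilon/2$.

Let $\bar P=\frac1\ell\sum P_i$, let $C$ average over the powers of $\sigma$, and let $T$ be the operator of the flips in Step 3. Then $T$ commutes with the action of $\Gamma$, and $C$ commutes with $\bar P$. Put
$$\tilde f=\bar P^mCKF,\qquad f=T\tilde f,$$
and define $f'$ from $F'$ in the same way. We have $\mathbb Ef=\mathbb EF$ and $\mathbb E[F(u)F'(v)]=\mathbb E[f(x)f'(x')]$.

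Let $\Pi_j$ average over the orbits of $\langle H_{j+1},\ldots,H_\ell\rangle$, so that $\Pi_\ell=I$. Define
$$f_j=\Pi_jf,\qquad\Delta_j=f_j-f_{j-1},\qquad\Psi_j=\mathbb E\,J(f_j(x),f'_j(x')).$$
The quantity to be bounded is at most $\Psi_\ell$. We estimate $\Psi_0$ and then the increments.

Let $\psi$ be the part of $\Pi_0\tilde f$ in degrees $1,\ldots,d$. Both $\psi$ and $C\psi$ are $\Gamma_0$-invariant. By Lemma 4,
$$\|\psi\|_2^2=\langle\psi,\tilde f\rangle=\langle C\psi,KF\rangle=0.$$
Since $T$ multiplies the part of degree $i$ by $(1-\eta)^i$, we get $\|f_0-\mathbb EF\|_2\le(1-\eta)^d$. Thus
$$\Psi_0\le J(\mathbb EF,\mathbb EF')+2(1-\eta)^d. \tag{4}$$

In the rest of the proof, $\approx$ hides errors that tend to $0$ as $p\to\infty$, uniformly in $q,F,F'$. Fix $j$, and write $\Delta=\Delta_j$ and $\Delta'=\Delta'_j$. Let $W$ be the operator of the step $x\mapsto x'$, which is a product of the factors $\rho I+(1-\rho)P_i$. Let $W'$ omit the $j$th factor, and let $\mathbb E'$ denote the corresponding expectation, in which $h_j=I$.

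Let $a$ be a power of $f_{j-1}$ and $a'$ a power of $f'_{j-1}$. Then $P_ja=a$, and Lemma 3 gives
$$P_j(a\Delta)=P_j\Pi_j(a\Delta)\approx\Pi_{j-1}(a\Delta)=0$$
in $L^2$. The same holds with primes. Since $P_j$ almost commutes with every factor of $W$, we obtain
$$
\begin{aligned}
\langle a\Delta,Wa'\rangle&\approx0,&\langle a,W(a'\Delta')\rangle&\approx0,\\
\langle a\Delta^2,Wa'\rangle&\approx\langle a\Delta^2,W'a'\rangle,&\langle a,W(a'\Delta'^2)\rangle&\approx\langle a,W'(a'\Delta'^2)\rangle,
\end{aligned}
$$
$$\langle a\Delta,W(a'\Delta')\rangle\approx\rho\,\langle a\Delta,W'(a'\Delta')\rangle.$$

Now expand $J(f_j(x),f'_j(x'))$ around $(f_{j-1}(x),f'_{j-1}(x'))$. The derivatives of $J$ are uniform limits of polynomials on $[\kappa,1-\kappa]^2$, so the five relations apply to the terms of this expansion. The first-order terms have expectation $\approx0$. The second-order terms have expectation
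$$\approx\tfrac12\mathbb E'\big[J_{11}\Delta(x)^2+2\rho J_{12}\Delta(x)\Delta'(x')+J_{22}\Delta'(x')^2\big],$$
which is nonpositive by (3). Summing over $j$ gives
$$\Psi_\ell\le\Psi_0+O_{\rho,\kappa}\Big(\sum_j\big(\|\Delta_j\|_3^3+\|\Delta'_j\|_3^3\big)\Big)+o_{p\to\infty}(1). \tag{5}$$

It remains to bound the cubes. Since $\tilde f$ is $\sigma$-invariant, $\|(I-P_j)\tilde f\|_2$ does not depend on $j$. Hence
$$\|(I-P_j)\tilde f\|_2^2=\langle\tilde f,(I-\bar P)\tilde f\rangle\le\max_{0\le z\le1}(1-z)z^{2m}\le\frac1{2m}.$$
Let $\tilde\Delta_j=(\Pi_j-\Pi_{j-1})\tilde f\approx\Pi_j(I-P_j)\tilde f$. For large $p$ we have $\|\tilde\Delta_j\|_2^2\le1/m$. By orthogonality, $\sum_j\|\tilde\Delta_j\|_2^2\le1$.

Because $(1-\eta)^2(1+\eta)\le1$, the hypercontractive inequality [19] gives $\|Th\|_{2+\eta}\le\|h\|_2$ for every function $h$. As $\Delta_j=T\tilde\Delta_j$ and $|\Delta_j|\le1$,
$$\sum_j\|\Delta_j\|_3^3\le\sum_j\|\tilde\Delta_j\|_2^{2+\eta}\le m^{-\eta/2}.$$
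The same holds with primes. Together with (4) and (5), this proves the lemma. ■

## 4 SDP solution for the instance

Let
$$H=\langle H_1,\ldots,H_{\ell-1}\rangle,\qquad D=\bigcup_{j=0}^{\ell-1}H\sigma^j.$$
The group $H$ is finite, because its elements are upper unitriangular with $(i,j)$ entry in $\mathbb F_p\tau^{j-i}$.

Setting $\tau=0$ maps each $g\in\Gamma$ to some $\sigma^j$, and we call $j$ the *type* of $g$. This defines a homomorphism $\Gamma\to\mathbb Z_\ell$ that is trivial on $H$. So each set $Dg$ is a union of $\ell$ cosets $H\gamma$, exactly one of each type. These cosets play the role of the $\ell$ coordinates.

Let $|g|$ be the word length of $g$ with respect to $D\cup D^{-1}$. In this section $o(1)$ refers to $q\to\infty$ with everything else fixed. For a fixed radius $R$, call $x\in Q$ *generic* if
$$|\langle gx,g'x\rangle|\le q^{-1/2}\quad\text{for all distinct }g,g'\in\Gamma\text{ of length at most }R.$$
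A fixed $g\ne I$ acts nontrivially on $\mathbb F_q^\ell$ once $e$ exceeds the degrees of its entries. It then fixes at most $N/q$ coordinates, so $\mathbb E\langle x,gx\rangle^2\le q^{-2}+2/N$. By Markov's inequality, all but an $o(1)$ fraction of $Q$ is generic.

For odd $t\ge3$, put
$$\phi_t(x)=|D|^{-1/2}\sum_{\gamma\in D}(\gamma x)^{\otimes t}.$$
Note that $\phi_t(-x)=-\phi_t(x)$.

**Lemma 6** *Let $x,y$ be generic and $|g|,|g'|<R$. Then:*

*(i) $\langle\phi_t(gx),\phi_t(g'x)\rangle=|Dg\cap Dg'|/|D|+o(1)$.*

*(ii) $\|\phi_t(x)-\phi_t(gy)\|^2\le4t(1-\langle x,gy\rangle)+o(1)$.*

*(iii) If $R'\le R$ and $|\langle x,\gamma y\rangle|\le1-\epsilon'$ whenever $|\gamma|\le2R'$, then the matrix $(\langle\gamma x,\gamma'y\rangle^t)_{|\gamma|,|\gamma'|\le R'}$ has norm at most $(1-\epsilon')^{t-2}+o(1)$.*

*Proof.* Part (i) is immediate from genericity. Genericity also gives Bessel's inequality
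$$\sum_{|\gamma|\le R}\langle z,\gamma y\rangle^2\le1+o(1)$$
for every unit vector $z$.

For (ii), put $c=\langle x,gy\rangle$ and fix $\gamma\in D$. In the sum $\sum_{\gamma'\in D}\langle\gamma x,\gamma'gy\rangle^t$, the term $\gamma'=\gamma$ equals $c^t$. The other terms have total absolute value at most $1-c^2+o(1)$. Therefore $\langle\phi_t(x),\phi_t(gy)\rangle\ge1-(t+2)(1-c)-o(1)$, which implies (ii).

For (iii), Bessel's inequality bounds every absolute row sum and column sum by $(1-\epsilon')^{t-2}+o(1)$. ■

**Lemma 7** *For all $r\ge2$ and $\epsilon>0$, there are odd integers $t_1,\ldots,t_L\ge3$, depending only on $r$ and $\epsilon$, with the following property. Fix any $\ell$ and $p$, put $R=4^{L+1}+8\ell$, and let $q$ be large enough. Then there is a matrix $X$ of level $r$ on $Q$ in which the rows of $u$ and $-u$ are opposite, and*
$$\Big|X_{uv}-\frac1L\sum_{l=1}^L\langle\phi_{t_l}(u),\phi_{t_l}(v)\rangle\Big|\le\epsilon\quad\text{for all generic }u,v.$$

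*Proof.* Let $U$ contain one point of each generic pair $\{u,-u\}$. It suffices to construct $X$ on $U$. We then substitute $x_{-u}=-x_u$, and give the two points of each nongeneric pair the constant values $1$ and $-1$.

*Scales.* We take $\beta>0$ small and $L$ large, in terms of $r$ and $\epsilon$. Set $\epsilon_{L+1}=1/2$. For $l=L,\ldots,1$, choose an odd $t_l\ge3$ with $(1-\epsilon_{l+1})^{t_l-2}\le\beta$, and put $\epsilon_l=\beta\epsilon_{l+1}/t_l$. Define
$$x\sim_ly\iff|\langle x,gy\rangle|\ge1-\epsilon_l\ \text{ for some }g\text{ with }|g|\le4^l.$$
These relations are symmetric and grow with $l$. Call $l\le L$ *good* for $S\subset U$ if $\sim_l$ and $\sim_{l+1}$ agree on $S$. Each pair spoils at most one scale, so at most $|S|^2$ scales are bad.

Let $v_u^l$ be $\phi_{t_l}(u)$ normalized to length one, and let $v_0^l$ be a unit vector orthogonal to the tensor space. Put $v_u=L^{-1/2}\bigoplus_lv_u^l$ for $u\in\{0\}\cup U$. We will apply Lemma 2 to these vectors.

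*Local assignments.* Fix an ordered set $S$ of at most $r$ variables and a scale $l$ that is good for it. Go through $S$ in order, and make $s$ an *anchor* if it is not $\sim_l$ to an earlier anchor. When $s$ is reached, choose by a fixed rule an anchor $a=a(s)$, an element $g_s$ with $|g_s|\le4^l$, and a sign $o_s$, such that
$$\langle s,o_sg_sa\rangle\ge1-\epsilon_l.$$
For an anchor, take $a=s$, $g_s=I$ and $o_s=1$.

Introduce orthonormal vectors $\mathbf e_0$ and $\mathbf e_{a,H\gamma}$. Here $a$ runs over the anchors, and $H\gamma$ runs over the cosets contained in some $Dg$ with $|g|\le4^l$. Define a linear map $\Lambda$ and unit vectors $c_s$ by
$$\Lambda\mathbf e_0=v_0^l,\qquad\Lambda\mathbf e_{a,H\gamma}=|H|^{-1/2}\sum_{h\in H}(h\gamma a)^{\otimes t_l},\qquad c_s=\frac{o_s}{\sqrt\ell}\sum_{H\gamma\subset Dg_s}\mathbf e_{a(s),H\gamma}.$$
Then $\Lambda c_s=\phi_{t_l}(o_sg_sa(s))$.

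From now on, $\approx$ hides an error of norm $O_r(\sqrt\beta)+o(1)$. Since $l$ is good, distinct anchors are not related by $\sim_{l+1}$. Genericity, Lemma 6(iii) with $R'=4^l+1$, and Lemma 6(ii) give
$$\Lambda^T\Lambda\approx I,\qquad v_s^l\approx\Lambda c_s. \tag{6}$$

Independently choose a uniform type $j_a\in\mathbb Z_\ell$ for each anchor, and uniform signs $\xi_{a,H\gamma}$. Define a random vector $z$ by $z_0=1$ and
$$z_{a,H\gamma}=\begin{cases}\sqrt\ell\,\xi_{a,H\gamma}&\text{if }\gamma\text{ has type }j_a,\\0&\text{otherwise.}\end{cases}$$
Since $Dg_s$ contains exactly one coset of each type,
$$\mathbb E[zz^T]=I,\qquad Z_s:=\langle z,c_s\rangle\in\{\pm1\}. \tag{7}$$

*Lift-and-project.* Let $\pi$ be a history with variables $S$. If $l$ is good for $S$, let $\mathbf 1_\pi$ indicate that the $Z_s$ have the signs prescribed by $\pi$, and put
$$O_\pi^l=\mathbb E[\mathbf 1_\pi]\,I+\Lambda\,\mathbb E[\mathbf 1_\pi(zz^T-I)]\,\Lambda^T. \tag{8}$$
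If $l$ is bad, let $O_\pi^l$ be half of the operator for $\pi$ with its last variable removed. Let $O_\pi=\bigoplus_lO_\pi^l$. Clearly $O_\emptyset=I$. Since $0\preceq\mathbb E[\mathbf 1_\pi zz^T]\preceq I$, every $O_\pi^l$ has norm at most $3$. We verify the conditions of Lemma 2 scale by scale.

(a) If $l$ is bad for $S\cup\{s\}$, this holds by definition. Otherwise $\mathbf 1_\pi=\mathbf 1_{\pi_{s,+}}+\mathbf 1_{\pi_{s,-}}$. If $s$ is a new anchor, the new coordinates of $z$ are independent of the old ones, with mean zero and identity covariance. They therefore contribute nothing to (8) for $\pi$. So (a) holds exactly.

(b) At a good scale, $O_\pi^l\succeq\mathbb E[\mathbf 1_\pi](I-\Lambda\Lambda^T)$, and $\|\Lambda\|\approx1$ by (6). Halving preserves the resulting lower bound.

(c) Suppose $l$ is good and $\pi$ gives $s$ the sign $\pm$. Put $c=c_s\mp\mathbf e_0$ and $y=v_s^l\mp v_0^l$. Then $y\approx\Lambda c$, $\Lambda^Ty\approx c$, and $\mathbf 1_\pi\langle z,c\rangle=0$. Hence $O_\pi^ly\approx\mathbb E[\mathbf 1_\pi](y-\Lambda c)\approx0$.

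(d) Suppose $l$ is good for $S\cup\{u\}$. If $u\sim_la$ for some anchor $a$, define $c_u$ as above. Then $\Lambda^Tv_u^l\approx c_u$, and $c_u^T(zz^T-I)c_u=0$ identically. Otherwise $u\not\sim_{l+1}a$ for every anchor, and Lemma 6(iii) gives $\Lambda^Tv_u^l\approx0$. In both cases,
$$\langle v_u^l,O_\pi^lv_u^l\rangle\approx\mathbb E[\mathbf 1_\pi]=\langle v_0^l,O_\pi^lv_0^l\rangle.$$

In (c) and (d), at most $(r+1)^2$ scales are excluded. So for large $q$, Lemma 2 applies with $\delta=O_r(\sqrt\beta+L^{-1/2})$. It gives $X'\in\mathcal C_r(U)$ with unit diagonal, within $O_r(\delta)$ of the Gram matrix.

*Sherali–Adams.* We claim that, at a good scale, the law of $(Z_s)_{s\in S}$ does not depend on the order of $S$. By the triangle inequality, $x\sim_ly\sim_ly'$ implies $x\sim_{l+1}y'$. Thus $\sim_l$ is an equivalence relation on $S$. Each class has one anchor, and different classes are independent.

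Suppose the anchor of a class changes from $a$ to $a'$, where $\langle a,oga'\rangle\ge1-\epsilon_l$ with $|g|\le4^l$ and $o=\pm1$. Then $\langle s,o_so\,g_sg\,a'\rangle\ge1-4\epsilon_l$ for each $s$ in the class. Distinct translates of $a'$ are almost orthogonal, so the new data for $s$ must be $g_sg$ and $o_so$. Right multiplication by $g$ permutes the cosets $H\gamma$ and shifts all types equally. Neither this nor the common sign $o$ changes the law, which proves the claim.

Let $\nu_S$ be the average of these laws over $l$, using the uniform distribution at bad scales. By listing a subset $S'\subset S$ first, we see that the marginal of $\nu_S$ on $S'$ is within $r^2/L$ of $\nu_{S'}$ in total variation.

For $|S'|\ge3$, let $y_{S'}=\mathbb E_{\nu_{S'}}\prod_{s\in S'}x_s$. For $|S'|=1,2$, let $y_{S'}$ be the corresponding entry of $X'$. At good scales, (6) and (7) give $\mathbb EZ_s=0$ and $\mathbb E[Z_sZ_{s'}]\approx\langle v_s^l,v_{s'}^l\rangle$. So each $y_{S'}$ is within $O_r(\delta)$ of the corresponding moment of $\nu_S$. Consequently, for $0\le\lambda\le1$ and $x\in\{\pm1\}^S$,
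$$2^{-|S|}\Big(1+(1-\lambda)\sum_{\emptyset\ne S'\subset S}y_{S'}\prod_{s\in S'}x_s\Big)\ge(1-\lambda)\nu_S(x)+\lambda2^{-r}-O_r(\delta).$$
This is nonnegative for a suitable $\lambda=O_r(\delta)$. The left sides are then consistent distributions with moment matrix $X=(1-\lambda)X'+\lambda I$. Hence $X$ has level $r$. Taking $\beta$ small and $L$ large completes the proof. ■

## 5 Integrality ratios for (2-CSP$_{2k}$) and Disjoint (2-CSP$_{2k}$)

We can now prove the main result.

**Theorem 1** *For all $r\ge0$, $\rho\in(0,1)$ and $\epsilon>0$, there are arbitrarily large simple bipartite graphs with $|A|=|B|=2k$ such that*
$$w_r\ge\Big(\frac{1+\rho}2-\epsilon\Big)|E|,\qquad w^*\le w^{OPT}\le\Big(1-\frac{\arccos\rho}\pi+\epsilon\Big)|E|.$$
*In particular, $\inf_Gw^*/w_r\le\inf_Gw^{OPT}/w_r\le\alpha_{GW}$ for every fixed $r$.*

*Proof.* We may assume $r\ge2$, and it suffices to obtain errors $O(\epsilon)$. Take $t_1,\ldots,t_L$ from Lemma 7, and put $\eta=\epsilon^2/\max_lt_l$. Choose $d,\ell,p$ by Lemma 5, with $2m/\ell\le\epsilon$. Finally take $q$ large, and let $X$ be given by Lemma 7.

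Consider a random edge $(u,v)$. After Step 2, its endpoints are $gx$ and $g'x$ for some $g,g'\in\Gamma$. Elements of the $H_i$ have length at most $3$, so $|g|,|g'|<8\ell$.

Call $i$ *unused* if $h_i=I$ and neither run of Step 2 selects $H_i$. The expected fraction of unused indices is at least $\rho-2m/\ell$. Right multiplication by $\langle H_j:j\ne i\rangle=\sigma^iH\sigma^{-i}$ fixes the coset $H\sigma^{-i}$, and $D\sigma=D$. So $H\sigma^{-i}\subset Dg\cap Dg'$ for each unused $i$. Hence
$$\mathbb E\,|Dg\cap Dg'|/|D|\ge\rho-\epsilon.$$

With probability $1-o(1)$, the points $x,u,v$ are all generic. By Lemma 4, $\mathbb E[1-\langle u,gx\rangle]\le\eta+o(1)$, and similarly for $v$ and $g'x$. Lemma 6(i), Lemma 6(ii) and Lemma 7 now give
$$\mathbb E[X_{uv}]\ge\rho-O(\epsilon).$$

To remove the weights, replace each point of $Q$ by $M$ items and $M$ customers. Join each item copy of $u$ to each customer copy of $v$, independently, with probability equal to the weight of $(u,v)$. Let $A'\subset A$ and $B'\subset B$ contain fractions $F(u)$ and $F'(v)$ of the copies. By Hoeffding's inequality and a union bound over the $2^{2M|Q|}$ pairs $(A',B')$, some outcome satisfies
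$$w(A',B')=M^2\big(\mathbb E[F(u)F'(v)]+o_{M\to\infty}(1)\big)$$
for all pairs simultaneously. In particular, $|E|=(1+o(1))M^2$.

Substitute the variable of $u$ for all copies of $u$. The resulting matrix has level $r$, and it is balanced because the rows of $u$ and $-u$ cancel. This proves the bound on $w_r$.

Now take any two catalogs of size $k$, disjoint or not, and let $b=|B_1|/|B|$. By Lemma 5, their value is at most
$$\big(J(\tfrac12,b)+J(\tfrac12,1-b)+O(\epsilon)\big)|E|.$$
By (3), $J$ is concave in its second argument. So the value is at most $(2J(\frac12,\frac12)+O(\epsilon))|E|$, as required. ■

The joint version has its own relaxation of level $r$. It uses two variables $y_i,y_i'$ for each item, one balance constraint for each catalog, and the objective
$$\frac14\sum_{(i,j)\in E}\big[(1+y_i)(1+x_j)+(1+y_i')(1-x_j)\big].$$
Similarly, the level-$r$ relaxation of Min Bisection minimizes $\frac12\sum_E(1-X_{ij})$, with the balance constraint taken over all vertices.

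**Corollary 1** *For every fixed $r$, the level-$r$ relaxation of (2-CSP$_{2k}$) has integrality ratio at most $\alpha_{GW}$. Also, for all $\rho\in(0,1)$ and $\epsilon>0$, there are graphs whose level-$r$ Min Bisection value is at most $(\frac{1-\rho}2+\epsilon)|E|$, while every bisection cuts at least $(\frac1\pi\arccos\rho-\epsilon)|E|$ edges.*

*Proof.* For the first assertion, substitute $y_i=x_i$ and $y_i'=-x_i$ in the solution above.

For the second, note that the same solution is balanced on $A\cup B$. If one side of a bisection contains a fraction $a$ of $A$, it contains a fraction $1-a$ of $B$. By Lemma 5, at most $(2J(a,1-a)+O(\epsilon))|E|$ edges are uncut. The function $J(a,1-a)$ is symmetric about $a=1/2$, and it is concave because $J_{11}-2J_{12}+J_{22}\le0$. So its maximum is at $a=1/2$. ■

Finally, we check that Theorem 1 is nearly tight. This is an application of the conditioning method of [23] and of the following computer-assisted result of [1] (Lemmas 3.2 and 3.3 there, with the bias selection of Section 5).

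For each $\epsilon>0$ there is $\epsilon'>0$ with this property. Take a graph of even order and total edge weight $1$. Take unit vectors $v_0,v_i$ such that $\sum_i\langle v_0,v_i\rangle=0$ and each triple $v_0,v_i,v_j$ satisfies the triangle inequalities. Suppose that the normalized components of the $v_i$ orthogonal to $v_0$ have average absolute inner product at most $\epsilon'$. Then some bisection cuts weight at least $.8776$ times the SDP cut value, minus $\epsilon$.

**Theorem 2** *For every $\epsilon>0$ and all sufficiently large $r$, the integrality ratio of (2) for Disjoint (2-CSP$_{2k}$) satisfies*
$$.8776-\epsilon\le\inf_G\frac{w^*}{w_r}\le\alpha_{GW}<.8786.$$

*Proof.* Only the first inequality remains. Start from an optimal $X$, and write $\mathrm{Cov}_{is}=X_{is}-X_{0i}X_{0s}$. Split $X$ along $s\in A$, choose $X^\pm$ with probability $X^\pm_{00}$, and normalize. This preserves the expected objective. It increases the expected average of $X_{0i}^2$ over $i\in A$ by at least the average of $\mathrm{Cov}_{is}^2$.

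Fix a small $\zeta>0$. Repeat this step with the best $s$, at most $r-2$ times, as long as the average of $\mathrm{Cov}_{is}^2$ over $i,s\in A$ exceeds $\zeta$. The expected number of steps is at most $1/\zeta$. So for large $r$, some balanced outcome in $\mathcal C_2$ has average squared covariance at most $\zeta$ and value at least $w_r-\epsilon|E|$. Its vectors satisfy the required triangle inequalities.

Build a Max Bisection instance as follows. Replace item $i$ by $M$ copies, each with vector $v_i$ and with edge weights $1/M$. Give customer $j$ the vector $-v_j$, and add an isolated partner with vector $v_j$. Then multiply each vertex vector by $1-\epsilon$ and restore its length by a private orthogonal component.

This last step preserves the triangle inequalities and the zero sum of the biases, and it costs at most $\epsilon|E|$. It also makes every variance at least $\epsilon$. The average absolute correlation is therefore at most $\sqrt\zeta/\epsilon+o_{M\to\infty}(1)$, which is below $\epsilon'$ for small $\zeta$. By [1], some bisection has value at least $.8776\,w_r-O(\epsilon)|E|$.

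Let $y_i\in[-1,1]$ be the average side of the copies of item $i$, and let $x_j$ be the opposite of the side of customer $j$. The value of the bisection is $\frac12\sum_E(1+y_ix_j)$, and $|\sum_iy_i|\le2|B|/M$. Letting $M\to\infty$ along a subsequence gives a point with $\sum_iy_i=0$.

The objective is linear in $y$, and the polytope $\{y\in[-1,1]^{2k}:\sum_iy_i=0\}$ has only $\pm1$ vertices. Hence $w^*\ge.8776\,w_r-O(\epsilon)|E|$. Since $w_r\ge|E|/2$, rescaling $\epsilon$ finishes the proof. ■
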